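\documentclass[11pt]{article}
\usepackage{amssymb, amsmath}
\newcommand{\eq}{\triangleq}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\E}{\mathsf{E}}

\begin{document}

\begin{center}
{\Large\bf Short Proofs of the Random Coding Bounds\\[4pt] for Threshold Disjunctive Codes}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\medskip

{\bf Abstract.}\quad
Let $2\le s<t$ be integers, and let a circuit of $t$ elements be examined by $N$ non-adaptive
group tests. The tests form a threshold disjunctive $s$-code if comparing the number of positive
responses with a fixed threshold always tells whether more than $s$ elements are defective.
D'yachkov, Vorobyev, Polyanskii and Shchukin obtained a lower bound on the rate of such codes
for each $s\ge2$ and each relative threshold $\tau$, $0<\tau<1$. They deduced that the optimal
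rate is at least $\frac{\log_2 e}{4s^3}(1+o(1))$ as $s\to\infty$. We give short self-contained
proofs of both results. The first follows by counting matrices with the help of one probability
distribution. The second is proved independently of the first, by one tail estimate for the
coupon collector's waiting time. This gives the explicit lower bound
$\bigl(1-\frac{3}{\sqrt s}\bigr)\frac{\log_2 e}{s(2s+1)^2}$, which is positive for $s\ge10$.

\section{Notations, Definitions and Statement of Problems}

Throughout, $N$, $t$, $s$, $T$ are integers with $2\le s<t$ and $0<T<N$. We write $\eq$ for a
defining equality, $[N]\eq\{1,\dots,N\}$, and
$$
h(Q)\eq-Q\log_2Q-(1-Q)\log_2(1-Q).
$$
A \textit{code} $X$ of length $N$ and size $t$ is a binary $(N\times t)$-matrix. Its columns
$\x(1),\dots,\x(t)$ are the \textit{codewords}. The \textit{weight} $|\x|$ of a column $\x$ is its
number of ones. For $\S\subseteq[t]$, the coordinatewise Boolean sum
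$\x(\S)\eq\bigvee_{j\in\S}\x(j)$ is called the \textit{disjunctive sum}. If the rows of $X$ are
group tests and $\S$ is the set of defective elements, then $|\x(\S)|$ tests are positive.

\medskip
\textbf{Definition 1.}~\cite{ks64}.\quad
A code $X$ is a \textit{disjunctive $s$-code} if $\x(\S\cup\{j\})\ne\x(\S)$ whenever $|\S|=s$ and
$j\notin\S$.

\medskip
\textbf{Definition 2.}~\cite{thr}.\quad
A disjunctive $s$-code is a \textit{threshold disjunctive $s$-code with threshold $T$}, or a
\textit{disjunctive $s^T$-code}, if
\begin{equation}\label{def}
|\x(\S)|\le T\quad\text{for }|\S|\le s,\qquad\qquad |\x(\S)|>T\quad\text{for }|\S|\ge s+1.
\end{equation}

Condition~\eqref{def} already implies the condition of Definition~1, since the two sums compared
there have different weights (cf.~\cite[Proposition~1]{hyp}). Let $t(N,s,T)$ be the largest size
of a disjunctive $s^T$-code of length $N$. The \textit{rate} at relative threshold $\tau$,
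$0<\tau<1$, and the \textit{optimal rate} are
$$
R^\tau(s)\eq\varlimsup_{N\to\infty}\frac{\log_2t(N,s,\lfloor\tau N\rfloor)}{N},
\qquad
R_{\text{Thr}}(s)\eq\sup_{0<\tau<1}R^\tau(s).
$$
Our problem is to find simple proofs of the two theorems of~\cite{thr}, which bound these
quantities from below.

\medskip
\textbf{Remark 1.}\quad
The argument of~\cite{thr} uses random constant-weight codes~\cite{drr89}. It takes
from~\cite{d15} the exact exponent $\A$ of the probability that a disjunctive sum has a given
weight, together with monotonicity properties of $\A$. The bound on $R_{\text{Thr}}(s)$ is then
extracted by expanding two implicitly defined roots and two values of $\A$ in powers of $1/s$,
and solving a max-min problem in two parameters. The later papers~\cite{dec,hyp}, which allow a
small error probability, rest on the same function $\A$. None of these calculations is needed below.

\medskip
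\textbf{Remark 2.}\quad
Our tools are known. Codewords drawn with replacement, and their connection with coupon
collecting, were used for the identification of defectives by Aldridge, Johnson and
Scarlett~\cite{ajs,jas}. They control the number of distinct coupons by the bounded differences
inequality. We work with the waiting time instead, which is what produces the constant $1/4$.
Its decomposition into geometric variables is classical~\cite{feller}, as is the use of exponential
moments for such sums (see, e.g.,~\cite{janson}). Bounding the size of a set through the
probabilities of its elements is a standard step in the method of types~\cite{ck}. The distribution
we use for it is the extremal type behind the formula for $\A$ in~\cite{d15}, although we do not
need its extremality.

\medskip
Section~2 recalls the usual expurgation step, which is also the starting point of~\cite{thr}.
Section~3 proves the two theorems, numbered as in~\cite{thr}. Either proof can be read without
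the other.

\section{Construction of Disjunctive $s^T$-codes by Expurgation}

From now on $T\eq\lfloor\tau N\rfloor$. Inside the proofs, $o(\cdot)$ and $O(\cdot)$ refer to
$N\to\infty$ with $s$, $\tau$ and the other real parameters fixed. Suppose that a probability
distribution on $\{0,1\}^N$ is given for each large $N$. Let $U_k$ be the weight of the disjunctive
sum of $k$ independent columns with this distribution, and put
$$
P_s\eq\Pr\{U_s>T\},\qquad P_{s+1}\eq\Pr\{U_{s+1}\le T\}.
$$

\textbf{Lemma.}\quad
\textit{If $P_k\le2^{-E_kN+o(N)}$ for $k=s$ and $k=s+1$, then}
$$
R^\tau(s)\ge\min\left\{\frac{E_s}{s-1},\ \frac{E_{s+1}}{s}\right\}.
$$
\textit{The value $E_s=\infty$ is allowed if $P_s=0$.}

\medskip
\textbf{Proof.}\quad
We may assume that the minimum is positive. Take any smaller $R>0$, and choose
$t=\lfloor2^{RN}\rfloor$ independent columns. The expected number of sets $\S$ of size $s$ or
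$s+1$ that violate~\eqref{def} is at most
$$
t\,\bigl(t^{s-1}P_s+t^sP_{s+1}\bigr)=o(t).
$$
So, for large $N$, some code has at most $t/2$ such sets. Delete one column from each of them.
At least $t/2$ columns remain. They satisfy~\eqref{def} for sets of all sizes, because
$|\x(\S)|$ cannot decrease when $\S$ is enlarged. Hence $R^\tau(s)\ge R$. $\quad\square$

\section{Random Coding Bounds}

Let $k\ge2$ and $0<Q<\tau<1$. If $\tau<kQ$, then the equation
\begin{equation}\label{root}
\tau=Q\,\frac{1-y^k}{1-y}=Q\,(1+y+\dots+y^{k-1})
\end{equation}
has exactly one root $y\in(0,1)$, since its right-hand side increases from $Q$ to $kQ$ on this
interval. In this case put
\begin{equation}\label{A}
\A(k,Q,\tau)\eq(1-\tau)\log_2(1-\tau)+\tau\log_2\frac{Qy^k}{1-y}+kQ\log_2\frac{1-y}{y}+kh(Q).
\end{equation}
If $\tau\ge kQ$, put $\A(k,Q,\tau)\eq\infty$. (In~\cite{thr} the extended function is denoted by
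$\A'$ and is infinite for $\tau>kQ$. Including the point $\tau=kQ$ can only strengthen the next
statement.)

\medskip
\textbf{Theorem 1.}~\cite{thr}.\quad
\textit{Let $s\ge2$ and $0<\tau<1$. Then}
$$
R^\tau(s)\ge\sup_{1-(1-\tau)^{1/(s+1)}<Q<1-(1-\tau)^{1/s}}
\min\left\{\frac{\A(s,Q,\tau)}{s-1},\ \frac{\A(s+1,Q,\tau)}{s}\right\}.
$$

\textbf{Proof.}\quad
Fix $Q$ in the stated interval, that is,
\begin{equation}\label{range}
1-(1-Q)^s<\tau<1-(1-Q)^{s+1}.
\end{equation}
In particular, $Q<\tau<(s+1)Q$. Use the uniform distribution on columns of weight
$w\eq\lfloor QN\rfloor$. By the Lemma, it suffices to show that $P_k\le2^{-N\A(k,Q,\tau)+o(N)}$
for $k\in\{s,s+1\}$. If $\tau\ge sQ$, then $U_s\le sw\le T$ and $P_s=0$. We may therefore assume
that $\tau<kQ$ and let $y$ be the root of~\eqref{root}.

Consider the $\binom Nw^k$ binary $(N\times k)$-matrices whose columns all have weight $w$. Call
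such a matrix \textit{bad} if its number $m$ of nonzero rows satisfies $m>\tau N$ when $k=s$, or
$m\le\tau N$ when $k=s+1$. Then $P_k$ is the fraction of bad matrices.

To count them, give the zero row of length $k$ probability $1-\tau$, and give each row with
$j\ge1$ ones probability $Q(1-y)^{j-1}y^{k-j}$. By the binomial theorem and~\eqref{root}, these
probabilities sum to $1$. If $N$ rows are drawn independently, then a given matrix with $m$
nonzero rows and $kw$ ones appears with probability
$$
\pi(m)\eq(1-\tau)^{N-m}\left(\frac{Qy^k}{1-y}\right)^{m}\left(\frac{1-y}{y}\right)^{kw}.
$$
This is an exponential function of the real variable $m$. By~\eqref{root}, its base is
$$
\frac{Qy^k}{(1-y)(1-\tau)}=\frac{Q/(1-y)-\tau}{1-\tau}.
$$
At the point $1-Q$ the right-hand side of~\eqref{root} equals $1-(1-Q)^k$. Thus~\eqref{range}
gives $y>1-Q$ for $k=s$, so that $\pi$ increases, and $y<1-Q$ for $k=s+1$, so that $\pi$ decreases.
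In both cases every bad matrix has probability at least $\pi(\tau N)$, so there are at most
$1/\pi(\tau N)$ of them. Since $\binom Nw=2^{Nh(Q)+o(N)}$, we obtain
$$
P_k\le\left[\pi(\tau N)\binom Nw^{k}\right]^{-1}=2^{-N\A(k,Q,\tau)+o(N)},
$$
where the three factors of $\pi(\tau N)$ and the factor $\binom Nw^k$ give the four terms
of~\eqref{A}. $\quad\square$

\bigskip
The next statement contains the asymptotic bound of~\cite[Theorem~2]{thr}.

\medskip
\textbf{Theorem 2.}\quad
\textit{Let $s\ge2$, $0<\tau<1$ and $\gamma\eq1-2\tau-\frac1{s\tau}>0$. Then}
\begin{equation}\label{explicit}
R^\tau(s)\ge\frac{\gamma\log_2e}{s(2s+1)^2}.
\end{equation}
\textit{In particular, for $s\ge10$ the choice $\tau=1/\sqrt s$ gives}
$$
R_{\text{Thr}}(s)\ge\left(1-\frac3{\sqrt s}\right)\frac{\log_2e}{s(2s+1)^2}
=\frac{\log_2e}{4s^3}\,(1+o(1)),\qquad s\to\infty.
$$

\textbf{Proof.}\quad
Draw elements of $[N]$ uniformly and independently. Let $W$ be the number of draws needed to
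see $T+1$ distinct elements, and put
$$
\mu\eq\E W\ge T+1>\tau N,\qquad w\eq\left\lfloor\frac{\mu}{s+1/2}\right\rfloor.
$$
Form a random column by making $w$ draws and putting ones in the positions drawn. Then $U_k$ is
the number of distinct elements among $kw$ draws, so
$$
P_s=\Pr\{W\le sw\},\qquad P_{s+1}=\Pr\{W>(s+1)w\}.
$$
By the choice of $w$, we have $sw\le\mu-\frac{\mu}{2s+1}$ and
$(s+1)w>\mu+\frac{\mu}{2s+1}-(s+1)$. Hence both probabilities are at most
$$
\Pr\{|W-\mu|\ge a\},\qquad\text{where}\quad a\eq\frac{\tau N}{2s+1}-(s+1).
$$

Once $i$ distinct elements have been seen, a draw repeats one of them with probability
$p_i\eq i/N$. So $W$ is a sum of independent geometric variables with success probabilities
$1-p_i$, $0\le i\le T$, and
$$
\varphi(\theta)\eq\ln\E\,e^{\theta(W-\mu)}=-\theta\mu+\sum_{i=0}^T\ln\frac{1-p_i}{e^{-\theta}-p_i}
$$
whenever $e^{-\theta}>p_T$. For $|\theta|\le\frac1{s\tau}$ we have
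$e^{-\theta}-2p_i\ge1-\theta-2\tau\ge\gamma>0$. Thus the formula applies on this interval, and
$$
\varphi''(\theta)=\sum_{i=0}^T\frac{p_i}{e^{-\theta}-2p_i+p_i^2e^{\theta}}
\le\frac1\gamma\sum_{i=0}^Tp_i=\frac{T(T+1)}{2\gamma N}\le\frac{\tau^2N+1}{2\gamma}.
$$
As $\varphi(0)=\varphi'(0)=0$, it follows that
$\varphi(\theta)\le\theta^2(\tau^2N+1)/(4\gamma)$ on the same interval. Take
$\theta\eq\frac{2\gamma}{(2s+1)\tau}$, which lies between $0$ and $\frac1{s\tau}$. Markov's
inequality gives
$$
\Pr\{|W-\mu|\ge a\}\le e^{-\theta a}\bigl(e^{\varphi(\theta)}+e^{\varphi(-\theta)}\bigr)
\le\exp\left\{-\frac{2\gamma N}{(2s+1)^2}+\frac{\gamma N}{(2s+1)^2}+O(1)\right\}.
$$
The Lemma with $E_s=E_{s+1}=\frac{\gamma\log_2e}{(2s+1)^2}$ now yields~\eqref{explicit}.
$\quad\square$

\medskip
\textbf{Remark 3.}\quad
By~\eqref{explicit}, the lower bound $\frac{\log_2e}{4s^3}(1+o(1))$ holds for $R^\tau(s)$ along
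every sequence $\tau=\tau(s)$ with $\tau\to0$ and $s\tau\to\infty$. We do not address the
hypothesis of~\cite{thr} that $R_{\text{Thr}}(s)=O(s^{-3}\log s)$.

\end{document}
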